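# How Many Codewords Can a Linear Hash Function Keep Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In codeword-based hash learning, every class receives a binary codeword and every bit is a hyperplane in a feature space. We ask how many classes can be hashed without distortion onto codewords at relative Hamming distance at least $(1-\varepsilon)/2$, given $D$ features and any number of bits. For $1/D\le\varepsilon\le1/2$, we show that the logarithm of this number is $\varepsilon D$, up to a factor $O(\ln(1/\varepsilon))$ in either direction. By comparison, ordinary codes of length $D$ and random hyperplanes give roughly $\varepsilon^2D$, while VC theory only bounds the logarithm by $O(D)$. The lower bound comes from codes that meet the Gilbert–Varshamov length up to a constant, yet have sign-rank only an $O(\varepsilon\ln(1/\varepsilon))$ fraction of that length. The upper bound holds for every code of low sign-rank. Together they determine, to the same accuracy, the packing entropy of halfspaces near distance $1/2$ under a worst-case distribution.

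**Keywords:** Hash Function Learning, Codeword, Sign-Rank, Packing Number

## 1 Introduction

Retrieval systems replace large descriptors by binary codes, so that search reduces to computing Hamming distances. In the \*SHL framework of Huang, Georgiopoulos and Anagnostopoulos [13, 14], each class has a learned codeword, each bit is produced by a support vector machine, and a sample is classified by the codeword nearest to its hash code. The rule tolerates bit errors only if the codewords are far apart. For a large codebook, relative distance $1/2$ is essentially the most one can ask for.

A learned codebook, however, is not an arbitrary code. Each of its columns has to be cut out by a hyperplane, and all the hyperplanes live in one feature space. This raises a coding question in which the resource is the number of features rather than the number of bits: *how many codewords can be both well separated and attainable by the hash function?*

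Earlier work falls into three groups. The first concerns *output codes* [7] with linear bits. Daniely, Sabato and Shalev-Shwartz [6] show that randomly assigned codes can be far from attainable when classes greatly outnumber features, and [19] studies decoding errors of hyperplane codes in a random model. There are two obvious ways to obtain attainable codes at relative distance $(1-\varepsilon)/2$. One is to use a code of length $D$ as its own feature matrix. The other is to hash a spherical code with random hyperplanes [5]. Both accommodate $\exp(\Omega(\varepsilon^2D))$ classes. For fixed $\varepsilon$ and large $D$, neither can exceed $\exp(O(\varepsilon^2\ln(1/\varepsilon)D))$ [18, 15].

The second group concerns *codes of bounded VC dimension*. Haussler's packing theorem [10] limits the number of classes to $\exp(O(D))$. It was refined for nearly orthogonal families in [9] and combined with coding bounds in [12]. Arguments that use only the VC dimension cannot make the exponent vanish with $\varepsilon$, since the $2^D$ parity functions on $D$ bits are orthogonal and have VC dimension $D$.

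The third group concerns *sign-rank* [2, 3]. Forster's spectral bound [8] does separate halfspaces from parities. In the same vein, Sherstov [21] proved that the statistical query dimension of halfspaces is below $2(D+1)^2$, which concerns correlations of order $D^{-2}$. The work closest to our upper bound is the point location algorithm of Hopkins, Kane, Lovett and Mahajan [11]. It infers a $k/D$ fraction of the labels from $k\,\mathrm{polylog}\,D$ queries, for a value of $k$ dictated by the instance.

We show that the number of classes has logarithm $\varepsilon D$, up to one factor of $\ln(1/\varepsilon)$ on each side. To our knowledge, neither bound was known.

Section 2 formulates the problem and states the result. Section 3 constructs the codebooks, and Section 4 shows that they are nearly optimal. Section 5 compares the result with the classical settings and derives some consequences.

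## 2 Formulation

We write $[\cdot]$ for the Iverson bracket, $\mathbb N_K=\{1,\dots,K\}$ and $\mathbb H^B=\{-1,1\}^B$. The Euclidean norm is $\|\cdot\|_2$. For vectors indexed by bits we use the normalized quantities
$$\langle\mathbf a,\mathbf a'\rangle=\frac1B\sum_b a_ba'_b,\qquad \|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle .$$
The letters $c,C,C_1,C_2$ denote positive absolute constants.

Following [13], a hash function has the form $\mathbf h=\operatorname{sgn}\mathbf f$, where $f_b(x)=\mathbf w_b^\top\phi(x)+\beta_b$ and $\operatorname{sgn}0=1$. We assume $\phi(x)\in\mathbb R^D$. This covers linear and polynomial kernels and random features. It also covers bits with their own kernel weights, if $D$ is the total dimension of the base feature maps. For arbitrary kernels, one may take $D$ to be the number of kernel values computed per query.

Given samples $x_n$ with labels $l_n\in\mathbb N_G$ and codewords $\boldsymbol\mu_1,\dots,\boldsymbol\mu_G\in\mathbb H^B$, the distortion and its hinge surrogate are
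$$E=\sum_n d\big(\mathbf h(x_n),\boldsymbol\mu_{l_n}\big),\qquad \bar E=\sum_n\sum_b\max\{0,\,1-\mu_{l_n,b}f_b(x_n)\},$$
where $d$ is the Hamming distance.

Call a codebook **attainable in dimension $D$** if $\bar E=0$ for some such hash function on some sample containing every class. By keeping one sample per class and rescaling, this is equivalent to the existence of $\mathbf x_g,\mathbf w_b\in\mathbb R^D$ and $\beta_b\in\mathbb R$ with
$$\mu_{g,b}(\mathbf w_b^\top\mathbf x_g+\beta_b)>0\qquad\text{for all }g,b. \tag{1}$$
The **sign-rank** of a codebook is the least dimension in which (1) can be met with all $\beta_b=0$. Thus sign-rank at most $D$ implies attainability in dimension $D$, which in turn implies sign-rank at most $D+1$.

Call a codebook **$\varepsilon$-separated** if $d(\boldsymbol\mu_g,\boldsymbol\mu_{g'})\ge(1-\varepsilon)B/2$ for all $g\ne g'$. Equivalently, $\langle\boldsymbol\mu_g,\boldsymbol\mu_{g'}\rangle\le\varepsilon$. Let $G^*(D,\varepsilon)$ be the largest size of an $\varepsilon$-separated codebook, of any length, that is attainable in dimension $D$.

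**Theorem 1.** *For all $D\ge2$ and $1/D\le\varepsilon\le1/2$,*
$$c\,\frac{\varepsilon D}{\ln(1/\varepsilon)}\;\le\;\ln G^*(D,\varepsilon)\;\le\;C\,\varepsilon D\ln(1/\varepsilon).$$

The two inequalities follow from Theorems 2 and 3 below.

## 3 Codebook Construction

Our codewords are concatenations of signed rows of a Hadamard matrix. The direct way to realize a concatenated code gives each block its own features. That already beats $\varepsilon^2D$: the Hadamard matrix of order four is known to have sign-rank three (see [3]), and its tensor powers lead to $\varepsilon^{1+\log_43}D$. But an inner Hadamard code of order about $1/\varepsilon$ needs at least about $\varepsilon^{-1/2}$ features [8], so this route cannot bring the exponent of $\varepsilon$ below $3/2$.

The blocks must therefore share features. The next proposition shows that they can, provided that the row index increases along the codeword. Its proof uses a convex sequence of exponents to make one term of a sum dominate, a device familiar from Viro's patchworking [22].

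**Proposition 1.** *Let $\mathbf A$ be a sign matrix with rows indexed by $0,\dots,r-1$ and with $Q$ columns. For $g\in\mathbb N_G$, let $u_g:\{0,\dots,L-1\}\to\{0,\dots,r-1\}$ be strictly increasing, and let $s_g:\{0,\dots,L-1\}\to\{-1,1\}$ be arbitrary. Then the codebook of length $LQ$ given by*
$$\mu_{g,(t,i)}=s_g(t)\,A_{u_g(t),\,i} \tag{2}$$
*has sign-rank at most $r$.*

*Proof.* Put $\alpha_g(0)=0$ and
$$\alpha_g(\tau)=\alpha_g(\tau-1)+\big(\tau-\tfrac12\big)\big(u_g(\tau)-u_g(\tau-1)\big).$$
Let $\mathbf x_g\in\mathbb R^r$ have entry $s_g(\tau)16^{-\alpha_g(\tau)}$ in position $u_g(\tau)$ for each $\tau$, and zeros elsewhere. Let $\mathbf w_{(t,i)}$ have entry $A_{k,i}16^{tk}$ in position $k$. Then
$$\mathbf w_{(t,i)}^\top\mathbf x_g=\sum_\tau s_g(\tau)A_{u_g(\tau),i}\,16^{\psi(\tau)},\qquad \psi(\tau)=t\,u_g(\tau)-\alpha_g(\tau).$$
The increment
$$\psi(\tau)-\psi(\tau-1)=\big(t-\tau+\tfrac12\big)\big(u_g(\tau)-u_g(\tau-1)\big)$$
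is at least $1/2$ for $\tau\le t$ and at most $-1/2$ for $\tau>t$. Hence $\psi(\tau)\le\psi(t)-|\tau-t|/2$. The terms with $\tau\neq t$ therefore have total magnitude at most
$$2\sum_{j\ge1}4^{-j}\,16^{\psi(t)}=\tfrac23\,16^{\psi(t)} .$$
The term $\tau=t$ decides the sign, which is (2). ∎

We now need many increasing maps that have a short range and rarely coincide. We draw them at random in three steps. Fix positive integers $J$ and $n$, and set
$$Q=2^J,\qquad L=nQJ,\qquad r=3L/2 .$$

**First step: a labeled forest.** Take $n$ complete binary trees of height $J$, with leaves numbered $\ell=0,\dots,nQ-1$. For $j\in\mathbb N_J$, the ancestor of leaf $\ell$ at height $j$ is the node $(j,\ell_j)$, where $\ell_j=\lfloor\ell/2^j\rfloor$. Give each such node an independent uniform label $\xi(j,\ell_j)\in\{0,1\}$. The labels above a leaf are the binary digits of its offset,
$$o(\ell)=\sum_{j=1}^J2^{j-1}\xi(j,\ell_j)\in\{0,\dots,Q-1\}.$$

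**Second step: an increasing map.** Assign position $t\in\{0,\dots,L-1\}$ to the leaf $\ell=\lfloor t/J\rfloor$, so that each leaf owns $J$ positions. Define
$$u(t)=t+\sum_{j=1}^J2^{j-1}\big(\ell_j+\xi(j,\ell_j)\big). \tag{3}$$
Each map $v\mapsto v+\xi(j,v)$ is nondecreasing, so $u$ is strictly increasing. Moreover $\ell_j+\xi(j,\ell_j)\le nQ/2^j$. Hence the sum in (3) is at most $L/2$, and $u(t)\le r-1$.

**Third step: the codeword.** Draw independent uniform signs $s(t)$. Let $\mathbf H$ be a Hadamard matrix of order $Q$, set $A_{k,i}=H_{k\bmod Q,\,i}$, and form the codeword (2).

For two independent draws, the leaves with equal offsets are the survivors of a critical branching process. The standard generating function recursion for such processes [4] gives the following estimate.

**Proposition 2.** *Two independently drawn codewords satisfy*
$$\Pr\Big\{|\langle\boldsymbol\mu,\boldsymbol\mu'\rangle|>\frac{2}{QJ}\Big\}\le2e^{-n/(2J)} .$$

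*Proof.* By (3), $u(t)-u'(t)=o(\ell)-o'(\ell)$, which has magnitude less than $Q$. The two codewords thus use the same row of $\mathbf H$ at position $t$ exactly when $o(\ell)=o'(\ell)$. Distinct rows are orthogonal, so
$$\langle\boldsymbol\mu,\boldsymbol\mu'\rangle=\frac SL,\qquad S=\sum_t s(t)s'(t)\,\big[o(\lfloor t/J\rfloor)=o'(\lfloor t/J\rfloor)\big].$$
Let $Z$ be the number of leaves with $o(\ell)=o'(\ell)$. Given the node labels, $S$ is a sum of $JZ$ independent uniform signs. With $\lambda=1/(2J)$ and $z_0=1/(4J)$,
$$\mathbb E\,e^{\pm\lambda S}=\mathbb E\,(\cosh\lambda)^{JZ}\le\mathbb E\,e^{Z/(8J)}\le\mathbb E\,(1+z_0)^Z .$$

Call a node *matched* if its two labels agree. Nodes are matched independently with probability $1/2$, and a leaf counts towards $Z$ exactly when all its $J$ ancestors are matched. For a node of height $j$, let $Z_j$ count the leaves below it whose ancestors of height at most $j$ are all matched, with $Z_0=1$. With probability $1/2$ the node is unmatched and $Z_j=0$. Otherwise $Z_j$ is a sum of two independent copies of $Z_{j-1}$. Writing $1+z_j=\mathbb E(1+z_0)^{Z_j}$, we obtain
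$$z_j=z_{j-1}+\tfrac12z_{j-1}^2 .$$
By induction, $z_j\le z_0+2jz_0^2\le2z_0=\lambda$ for $j\le J$.

The $n$ trees are independent, so $\mathbb E\,e^{\pm\lambda S}\le(1+\lambda)^n\le e^{\lambda n}$. Markov's inequality gives $\Pr\{|S|>2n\}\le2e^{-\lambda n}$. Since $2n/L=2/(QJ)$, the claim follows. ∎

The construction is summarized in Algorithm 1.

> **Algorithm 1: Separated codebook of low sign-rank**
>
> **Input:** $G\ge2$ and $0<\varepsilon\le1/2$.
> 1. Let $J$ be the least positive integer with $J2^J\ge2/\varepsilon$, and let $n=\lceil6J\ln G\rceil$.
> 2. For each class $g$, independently draw node labels $\xi_g$ and signs $s_g$.
> 3. Compute $u_g$ from (3) and $\boldsymbol\mu_g$ from (2).
>
> **Output:** the codewords, together with the vectors $\mathbf x_g$ and $\mathbf w_b$ of Proposition 1.

**Theorem 2.** *The codebook of Algorithm 1 has length $B$ and sign-rank at most $r$, where*
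$$B\le\frac{448\ln G}{\varepsilon^2},\qquad r\le\frac{84\log_2(4/\varepsilon)\,\ln G}{\varepsilon}.$$
*With probability at least $1-1/G$, it satisfies $|\langle\boldsymbol\mu_g,\boldsymbol\mu_{g'}\rangle|\le\varepsilon$ for all $g\ne g'$.*

*Proof.* We have $J\ge2$ and, by minimality, $(J-1)2^{J-1}<2/\varepsilon$. Hence $JQ<8/\varepsilon$ and $J<\log_2(4/\varepsilon)$. Also $n\le7J\ln G$, because $J\ln G>1$. The two size bounds follow from $B=(n/J)(JQ)^2$, from $r=\frac32nJQ$ and from Proposition 1.

Finally, $2/(QJ)\le\varepsilon$. By Proposition 2, each pair fails with probability at most $2G^{-3}$, and there are fewer than $G^2/2$ pairs. ∎

To obtain the lower bound in Theorem 1, put $y=\varepsilon D/(84\log_2(4/\varepsilon))$. If $y\ge\ln2$, apply Theorem 2 with $G=\lfloor e^y\rfloor\ge e^{y/2}$. Otherwise two opposite codewords suffice.

## 4 Limits on the Number of Codewords

We now show that no choice of features, hyperplanes and code length does much better. The plan follows the Elias–Bassalygo bound [17]. We find a short list of unit vectors such that a sizable share of the codewords have correlation of order $\sqrt\varepsilon$ with one of them. Separation then allows only $1/\varepsilon$ codewords per vector. The difficulty is that the scores $\mathbf w_b^\top\mathbf x_g$ may span arbitrarily many orders of magnitude, as they do in Section 3.

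We use three published facts.

* **Forster's theorem [8].** If $B\ge r$ and every $r$ of the vectors $\mathbf w_1,\dots,\mathbf w_B\in\mathbb R^r$ are linearly independent, then some invertible $\mathbf T$ satisfies $\sum_b(\mathbf T\mathbf w_b)(\mathbf T\mathbf w_b)^\top/\|\mathbf T\mathbf w_b\|_2^2=(B/r)\mathbf I$.
* **The Golden–Thompson inequality** (see [1]). For symmetric matrices, $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf Y})$.
* **The Sauer–Shelah bound for halfspaces.** Fix a threshold $\vartheta$, a subspace $V$ of dimension at most $q$, and vectors $\mathbf a_1,\dots,\mathbf a_N$ with $N\ge q\ge1$. As $\mathbf v$ ranges over $V$, the vector $([\mathbf a_i^\top\mathbf v>\vartheta])_{i\le N}$ takes at most $(eN/q)^q$ values.

The next two lemmas concern a codebook of sign-rank at most $r$ and length $B\ge r$. Fix $\eta\in[1/r,1/6]$ and put $k=\lceil\eta r\rceil$, so that $k\le2\eta r\le B/3$.

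Take a representation (1) in $\mathbb R^r$ without offsets. The inequalities are strict, so we may perturb the $\mathbf w_b$ into general position. We then apply Forster's matrix $\mathbf T$ to the $\mathbf w_b$ and $\mathbf T^{-\top}$ to the $\mathbf x_g$, and rescale each $\mathbf w_b$ by a positive factor. This gives
$$\|\mathbf w_b\|_2^2=r,\qquad\frac1B\sum_b\mathbf w_b\mathbf w_b^\top=\mathbf I . \tag{4}$$
Write $\mathbf W\mathbf z=(\mathbf w_b^\top\mathbf z)_b$, so that $\|\mathbf W\mathbf z\|=\|\mathbf z\|_2$. The score vector $\mathbf f_g=\mathbf W\mathbf x_g$ has no zero entries. By continuity, we can rescale each $\mathbf x_g$ so that
$$\frac1B\sum_b\min\{f_{g,b}^2,1\}=\eta . \tag{5}$$

The first lemma confines the very large scores of many classes to one small subspace. Locating such a subspace by sampling low-margin vectors is an idea from [11]. Here we sample blindly and pay for the event that no large score is hit, much as in Karger's counting of cuts [16]. The trace estimate is the Ahlswede–Winter argument [1]. We use it to count small eigenvalues rather than to exclude them, which avoids any factor of $\ln r$.

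**Lemma 1.** *There are a subspace $V\subseteq\mathbb R^r$ with $\dim V\le6k$ and a set $\mathcal G$ of at least $\eta^{17k}G$ classes such that $\operatorname{dist}(\mathbf x_g,V)^2\le64\eta$ for all $g\in\mathcal G$.*

*Proof.* Let $m=\lceil8r\ln(1/\eta)\rceil$ and $\theta=m/(8r)\ge\ln(1/\eta)$. Draw bits $b_1,\dots,b_m$ independently and uniformly, and set
$$\mathbf K=\frac1r\sum_{i=1}^m\mathbf w_{b_i}\mathbf w_{b_i}^\top .$$
Let $V$ be the span of the eigenvectors of $\mathbf K$ with eigenvalue below $\theta$.

Fix a class $g$, and call bit $b$ *heavy* if $|f_{g,b}|>1$. By (5), at most an $\eta$ fraction of the bits are heavy. No heavy bit is drawn with probability at least $(1-\eta)^m\ge e^{-2\eta m}$. Condition on this event. The $b_i$ are then independent and uniform on the remaining bits.

By (5), $\mathbb E\,\mathbf x_g^\top\mathbf K\mathbf x_g\le2\eta m/r=16\eta\theta$. Since $\mathbf x_g^\top\mathbf K\mathbf x_g\ge\theta\operatorname{dist}(\mathbf x_g,V)^2$, Markov's inequality gives
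$$\operatorname{dist}(\mathbf x_g,V)^2\le64\eta\quad\text{with probability at least }3/4. \tag{6}$$

Next we bound $\dim V$. The matrix $\boldsymbol\Gamma=\frac1B\sum_{b\text{ heavy}}\mathbf w_b\mathbf w_b^\top$ has trace at most $\eta r\le k$. Hence the span $Y$ of its eigenvectors with eigenvalue at most $1/2$ has codimension at most $2k$. Let $\mathbf X_i$ be the compression of $\mathbf w_{b_i}\mathbf w_{b_i}^\top/r$ to $Y$. By (4), as operators on $Y$,
$$\mathbf 0\preceq\mathbf X_i\preceq\mathbf I,\qquad\mathbb E\,\mathbf X_i\succeq\frac1{2r}\mathbf I .$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, we get $\mathbb E\,e^{-\mathbf X_i}\preceq(1-\frac1{4r})\mathbf I$. Applying Golden–Thompson and independence $m$ times yields
$$\mathbb E\operatorname{tr}\exp\Big(-\sum_i\mathbf X_i\Big)\le re^{-m/(4r)}=re^{-2\theta}.$$
The expected number of eigenvalues of $\sum_i\mathbf X_i$ below $\theta$ is therefore at most $re^{-\theta}\le k$. With probability at least $3/4$, there are at most $4k$ of them.

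Every nonzero $\mathbf z\in V\cap Y$ satisfies $\mathbf z^\top(\sum_i\mathbf X_i)\mathbf z=\mathbf z^\top\mathbf K\mathbf z<\theta\|\mathbf z\|_2^2$. By the min–max principle, the event just described implies $\dim(V\cap Y)\le4k$, and so $\dim V\le6k$.

Now remove the conditioning. Both $\dim V\le6k$ and the inequality in (6) hold with probability at least
$$\tfrac12e^{-2\eta m}\ge\tfrac12e^{-1/3}\eta^{16k}\ge\eta^{17k}.$$
The random subspace $V$ does not depend on $g$. Summing over $g$ and choosing an outcome at least as good as the average proves the lemma. ∎

The second lemma distinguishes two cases. Either the large scores are numerous enough to correlate with the codeword by themselves, or we discard them and apply Maurey's empirical method [20] to the rest.

**Lemma 2.** *There is a family of at most $(eB/k)^{7k}$ subspaces of $\mathbb R^B$, each of dimension at most $2k$, with the following property. For every $g\in\mathcal G$, the orthogonal projection of $\boldsymbol\mu_g$ onto some member of the family has norm at least $\sqrt\eta/81$.*

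*Proof.* Fix $g\in\mathcal G$ and drop it from the notation. Let $\mathbf v$ be the projection of $\mathbf x$ onto $V$ and put $\tilde{\mathbf f}=\mathbf W\mathbf v$. Then $\|\mathbf f-\tilde{\mathbf f}\|\le8\sqrt\eta$. Define the pattern
$$p_b=[\tilde f_b>32]-[\tilde f_b<-32].$$
The Sauer–Shelah bound, applied to the $2B$ vectors $\pm\mathbf w_b$, shows that at most $(eB/k)^{6k}$ patterns occur. It suffices to attach at most $(eB/k)^k$ subspaces to each pattern. Let $\sigma=\|\mathbf p\|^2$ be the fraction of its entries that are nonzero.

*Case 1: $\sigma\ge\eta/2$.* If $p_b=-\mu_b$, then $|f_b-\tilde f_b|>32$. This happens on at most a fraction $64\eta/32^2=\eta/16$ of the bits. Therefore
$$\langle\mathbf p,\boldsymbol\mu\rangle\ge\sigma-\frac\eta8\ge\frac34\sigma\ge\frac{\sqrt\eta}2\,\|\mathbf p\| .$$
We attach to $\mathbf p$ the line that it spans.

*Case 2: $\sigma<\eta/2$.* Let $\mathbf W_0\mathbf z=([p_b=0]\,\mathbf w_b^\top\mathbf z)_b$, and put
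$$\mathbf F=\mathbf W_0\mathbf x,\qquad a=\langle\mathbf F,\boldsymbol\mu\rangle=\frac1B\sum_b|F_b| .$$
Since $|f_b|\ge\min\{f_b^2,1\}$, equation (5) gives $a\ge\eta-\sigma\ge\eta/2$. When $p_b=0$ we have $|\tilde f_b|\le32$, and hence
$$|f_b|\le32\min\{|f_b|,1\}+|f_b-\tilde f_b| .$$
It follows that
$$\|\mathbf F\|\le40\sqrt\eta\le80a/\sqrt\eta . \tag{7}$$

Let $\boldsymbol\Sigma=\frac1B\sum_{b:\,p_b=0}\mathbf w_b\mathbf w_b^\top$, and let $\mathbf P$ project onto its eigenvectors with eigenvalue at least $1/2$. The matrix $\mathbf I-\boldsymbol\Sigma$ is positive semidefinite with trace $\sigma r\le k/2$, so $\dim\ker\mathbf P\le k$. Let $\boldsymbol\Lambda$ be the inverse of $\boldsymbol\Sigma$ on the range of $\mathbf P$ and zero on its kernel. Then
$$\boldsymbol\Lambda\boldsymbol\Sigma=\mathbf P,\qquad\boldsymbol\Lambda\boldsymbol\Sigma\boldsymbol\Lambda=\boldsymbol\Lambda\preceq2\mathbf I .$$
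The maps $\mathbf W_0$, $\mathbf P$ and $\boldsymbol\Lambda$ depend only on $\mathbf p$. We attach to $\mathbf p$ the subspaces
$$U_I=\mathbf W_0\big(\ker\mathbf P+\operatorname{span}\{\boldsymbol\Lambda\mathbf w_b:b\in I\}\big),\qquad I\subseteq\mathbb N_B,\ |I|\le k .$$
There are at most $(eB/k)^k$ of them, and each has dimension at most $2k$.

To find a suitable $I$, draw $b_1,\dots,b_k$ independently with probabilities $|F_b|/(aB)$, and set
$$\mathbf y=\frac ak\sum_{i=1}^k\mu_{b_i}\mathbf w_{b_i},\qquad\hat{\mathbf F}=\mathbf W_0\big((\mathbf I-\mathbf P)\mathbf x+\boldsymbol\Lambda\mathbf y\big).$$
The vector $\hat{\mathbf F}$ lies in $U_I$ for $I=\{b_1,\dots,b_k\}$. We have $\mathbb E\,\mathbf y=\boldsymbol\Sigma\mathbf x$ and, by (4),
$$\mathbb E\|\mathbf y-\boldsymbol\Sigma\mathbf x\|_2^2\le a^2r/k\le a^2/\eta .$$
Since $\hat{\mathbf F}-\mathbf F=\mathbf W_0\boldsymbol\Lambda(\mathbf y-\boldsymbol\Sigma\mathbf x)$ and $\|\mathbf W_0\mathbf z\|^2=\mathbf z^\top\boldsymbol\Sigma\mathbf z$, it follows that
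$$\mathbb E\,\hat{\mathbf F}=\mathbf F,\qquad\mathbb E\|\hat{\mathbf F}-\mathbf F\|^2\le2a^2/\eta .$$
Together with (7), this gives $\mathbb E\|\hat{\mathbf F}\|^2\le6402a^2/\eta$, so $\mathbb E\|\hat{\mathbf F}\|<81a/\sqrt\eta$. On the other hand, $\mathbb E\langle\hat{\mathbf F},\boldsymbol\mu\rangle=a$. Some outcome therefore satisfies
$$\langle\hat{\mathbf F},\boldsymbol\mu\rangle>\frac{\sqrt\eta}{81}\|\hat{\mathbf F}\| .$$
For this outcome $\hat{\mathbf F}\neq\mathbf 0$, and the corresponding $U_I$ has the required property. ∎

**Theorem 3.** *Let $1/r\le\varepsilon\le1/2$. Every $\varepsilon$-separated codebook of sign-rank at most $r$ satisfies*
$$\ln G\le C\,\varepsilon r\ln(1/\varepsilon).$$

*Proof.* We first shorten the code. Sample
$$B=r+\lceil4\varepsilon^{-2}\ln G\rceil$$
of its columns, independently and uniformly. By Hoeffding's inequality, a given pair of shortened codewords has inner product at least $2\varepsilon$ with probability at most $e^{-B\varepsilon^2/2}\le G^{-2}$. We may thus assume that the code has this length and that
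$$\langle\boldsymbol\mu_g,\boldsymbol\mu_{g'}\rangle<2\varepsilon\qquad(g\ne g'). \tag{8}$$
The sign-rank is still at most $r$. Put $y=\ln G/(\varepsilon r)$, and note that
$$\frac B{\varepsilon r}\le\frac{4(1+y)}{\varepsilon^2}. \tag{9}$$

Let $\eta=12\cdot81^2\,\varepsilon$, and suppose first that $\eta\le1/6$. Apply Lemmas 1 and 2. In the unit sphere of each resulting subspace, take a $\frac12$-net of at most $5^{2k}$ points. For every $g\in\mathcal G$, some net point $\mathbf c$ satisfies
$$\langle\mathbf c,\boldsymbol\mu_g\rangle\ge\frac12\cdot\frac{\sqrt\eta}{81}=\sqrt{3\varepsilon}.$$
If $q$ classes share the same $\mathbf c$, then Cauchy–Schwarz and (8), applied to the sum of their codewords, give
$$3\varepsilon q^2\le\Big\|\sum_g\boldsymbol\mu_g\Big\|^2\le q+2\varepsilon q^2 .$$
Hence $q\le1/\varepsilon$, and
$$\eta^{17k}G\le|\mathcal G|\le(eB/k)^{7k}\,5^{2k}/\varepsilon .$$
We take logarithms and use (9) together with $1\le\varepsilon r\le k\le2\eta r$. This yields
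$$y\le C_1\ln(1/\varepsilon)+C_1\ln(1+y). \tag{10}$$

If instead $\eta>1/6$, then $\varepsilon$ exceeds an absolute constant. The codewords are distinct by (8), so the Sauer–Shelah bound gives $G\le(eB/r)^r$. With (9), this again implies (10).

Finally, $C_1\ln(1+y)\le y/2+C_2$ and $\ln(1/\varepsilon)\ge\ln2$. Thus (10) gives $y\le C\ln(1/\varepsilon)$. ∎

Taking $r=D+1$ completes the proof of Theorem 1.

## 5 Comparisons and Consequences

### 5.1 Hash learning

The table lists the order of the best achievable value of $(\ln G)/D$, for fixed small $\varepsilon$ and large $D$.

| Restriction on the code | Lower bound | Upper bound |
|---|---|---|
| Length $D$ [17, 18] | $\varepsilon^2$ | $\varepsilon^2\ln(1/\varepsilon)$ |
| Uniformly random hyperplanes through the origin of $\mathbb R^D$, in expected distance [5, 15] | $\varepsilon^2$ | $\varepsilon^2\ln(1/\varepsilon)$ |
| **Freely chosen hyperplanes in $\mathbb R^D$ (Theorem 1)** | $\varepsilon/\ln(1/\varepsilon)$ | $\varepsilon\ln(1/\varepsilon)$ |
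| VC dimension $D$ [10] | $1$ | $1$ |

The saving in features does not require unusually long codes. The length in Theorem 2 is the Gilbert–Varshamov length up to a constant, while
$$\frac rB=\frac3{2Q}=O(\varepsilon\ln(1/\varepsilon)).$$
In contrast, a uniformly random codebook with $G\ge B$ has sign-rank $\Omega(B)$ with high probability [2].

The upper bound also applies when the hash function makes errors.

**Corollary 1.** *Consider $N$ labeled samples in $G$ classes of equal size, an $\varepsilon$-separated codebook, and a hash function on $D$ features with distortion $E\le\kappa NB$. If $\varepsilon'=\varepsilon+8\kappa$ lies in $[1/D,1/2]$, then $\ln G=O(\varepsilon'D\ln(1/\varepsilon'))$.*

*Proof.* By Markov's inequality, at least half of the classes contain a sample whose hash code is within $2\kappa B$ of its codeword. Choose one such sample in each of these classes. By the triangle inequality, their hash codes are $\varepsilon'$-separated. After a slight increase of the offsets they satisfy (1), so Theorem 1 applies. ∎

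### 5.2 Packing numbers of halfspaces

Exchanging the roles of points and hyperplanes gives a statement about arbitrary distributions.

**Corollary 2.** *Let $1/D\le\varepsilon\le1/4$. Let $M$ be the maximum, over all probability distributions on $\mathbb R^D$, of the number of halfspaces that pairwise disagree with probability at least $(1-\varepsilon)/2$. Then*
$$\ln M=\Omega\big(\varepsilon D/\ln(1/\varepsilon)\big)\qquad\text{and}\qquad\ln M=O\big(\varepsilon D\ln(1/\varepsilon)\big).$$

*Proof.* For the lower bound, take the uniform distribution on the vectors $\mathbf w_b$ of Section 3, and the halfspaces with normals $\mathbf x_g$. For the upper bound, restrict any finite such family to a large random sample. With high probability this gives a $2\varepsilon$-separated codebook of sign-rank at most $D+1$, to which Theorem 3 applies. ∎

In particular, under every distribution, only polynomially many halfspaces can have pairwise correlation $O(1/D)$. Under a suitable distribution, superpolynomially many have pairwise correlation at most $\varepsilon$ in absolute value as soon as $\varepsilon D/\ln^2D\to\infty$. The transition thus occurs at $1/D$, up to logarithms. It lies strictly between the scale $D^{-2}$ of the statistical query bound [21] and the scale $D^{-1/2}$ of the Gaussian distribution.

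## 6 Conclusions

We determined the trade-off between the number of classes, the separation of their codewords and the number of features in codeword-based hashing. At relative distance $(1-\varepsilon)/2$, each feature supports about $\varepsilon$ bits of class identity, against about $\varepsilon^2$ for ordinary codes and random hyperplanes. This rate is reached at the Gilbert–Varshamov code length, up to a constant.

Two questions remain. Our bounds differ by a factor of order $\ln^2(1/\varepsilon)$, and we do not know the correct power of the logarithm. Also, Theorem 1 is a capacity statement: the construction chooses the positions of the classes and uses weights of widely varying size. It does not determine the trade-off when the weight norms are bounded in place of the dimension.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48, 2002.

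[2] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016. arXiv:1503.07648.

[4] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[6] A. Daniely, S. Sabato and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NIPS*, 2012.

[7] T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *J. Artif. Intell. Res.* 2, 1995.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

[9] L.-A. Gottlieb, A. Kontorovich and E. Mossel. VC bounds on the cardinality of nearly orthogonal function classes. arXiv:1007.4915.

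[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[11] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning partitions almost optimally. *FOCS*, 2020. arXiv:2004.11380.

[12] S. Hu, N. Weinberger and O. Shayevitz. On the VC-dimension of binary codes. arXiv:1703.01586.

[13] Y. Huang, M. Georgiopoulos and G. C. Anagnostopoulos. Hash function learning via codewords. *ECML/PKDD*, 2015. arXiv:1508.03285.

[14] Y. Huang, M. Georgiopoulos and G. C. Anagnostopoulos. Learning hash function through codewords. arXiv:1902.08639.

[15] G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14, 1978.

[16] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.

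[17] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[18] R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inf. Theory* 23, 1977.

[19] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[21] A. A. Sherstov. Halfspace matrices. *Computational Complexity* 17, 2008.

[22] O. Viro. Dequantization of real algebraic geometry on logarithmic paper. *European Congress of Mathematics (Barcelona, 2000)*, Birkhäuser, 2001.
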